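# How many tables does the marginal likelihood need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood of an $R\times C$ table is a sum over all tables with the observed margins. We ask how many of these tables must be kept, with weights chosen once and for all, to reproduce the likelihood, the score and the information at every value of the log-odds ratios. The first part determines this number for all margins and all accuracies, up to a factor depending only on $R$ and $C$. At fixed accuracy it is the square root of the number of tables, and an explicit algorithm attains it. The second part finds the leading constant for the likelihood in large samples and at high accuracy. It is the Jeffreys volume of the Fréchet class times a number depending only on the dimension. We evaluate that number when $(R-1)(C-1)$ is 1, 8 or 24. In particular, an asymptotically optimal choice of $3\times5$ tables follows the $E_8$ lattice, and one of $5\times 7$ tables follows the Leech lattice.

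**Keywords** Ecological inference · Extended hypergeometric distribution · Quadrature · Sphere packing

---

When only the margins of a two-way table are observed, as in ecological inference on voting behaviour, the likelihood adds up the probabilities of all the tables that could have produced them. Plackett (1977) examined this function for $2\times2$ tables. Forcina (2025) treated $R\times C$ tables and proposed to maximize the exact likelihood by storing, for each polling station, the collection $\mathcal N$ of compatible tables. With $n$ voters and $d=(R-1)(C-1)$, the size of $\mathcal N$ grows like $n^d$, and he closes by wondering whether a subset could approximate the score and the information.

We ask how small such a subset can be. The tables are stored before the model is fitted, and the maximum may lie at infinite log-odds ratios. Hence the same subset and the same weights should serve on the whole parameter space. As far as we know, the optimal size has not been studied.

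Weighted subsets that approximate a family of sums are known as coresets. The general sampling method of Langberg and Schulman (2010) gives sizes polynomial in $1/\epsilon$ for relative error $\epsilon$. The closest sharp result we know is due to Ma et al. (2024). They show that order $M\sqrt{\log(1/\epsilon)}$ components are necessary and sufficient to approximate univariate normal mixtures with means in $[-M,M]$, over a wide range of $M$. In our problem the kernel is discrete and multivariate, its covariance varies with the parameter and degenerates at the boundary, and the error is relative.

In the first part of the paper we show that the smallest size has the order of
$$\prod_{i>1,\,j>1}\sqrt{m_{ij}\,\min\{m_{ij},\log(1/\epsilon)\}},$$
where $m_{ij}$ is the smaller of the totals of row $i$ and column $j$, and the largest row and column come first. No assumption is made on the margins. In the second part the margins grow proportionally. We obtain the leading constant and relate it to the densest packings of spheres.

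Section 1 contains the construction and the matching lower bound, and Section 2 the large sample result. Section 3 discusses their scope. Two analytic lemmas are proved in the Appendix.

## 1 Subsets of tables with arbitrary margins

### 1.1 Notation and preliminary results

Let $R,C\ge2$, and let $\mathcal N$ be the set of nonnegative integer tables $(n_{ij})$ with given positive totals $n_{i0}$, $n_{0j}$ and grand total $n$. Put $m_{ij}=\min(n_{i0},n_{0j})$. Single letters $a,b$ denote cells. The $d$ cells with $i>1$, $j>1$ form the set $\mathcal D$ of *free* cells, and a table is identified with the vector $x\in\mathbb Z^d$ of its free entries.

With logits $\phi_j$ and log-odds ratios $\lambda\in\mathbb R^d$, extended by zero outside $\mathcal D$, the log-likelihood is, up to a constant,
$$L=\sum_j n_{0j}\phi_j+\log F(\lambda)-\sum_i n_{i0}\log\sum_j e^{\phi_j+\lambda_{ij}},\qquad F(\lambda)=\sum_{x\in\mathcal N}\frac{e^{\lambda'x}}{\prod_b n_b!}. \tag{1}$$
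The terms of $F$, divided by their sum, form the extended hypergeometric distribution $Q$, with expectation $E$. Its mean $M$ and covariance matrix $\Sigma$ are the gradient and the Hessian of $\log F$. The collection $\mathcal N$ enters the score only through $M$, and the observed information only through $\Sigma$.

The distributions $Q$ are exactly those proportional to $\prod_b\mu_b^{n_b}/n_b!$ with all $\mu_b>0$. This family does not depend on the order of the categories, so we assume that the first row and the first column have the largest totals. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,c_0,c_1,\dots$ involve only $R$ and $C$.

Conditioning $Q$ on some of the entries gives a *restricted distribution*. By this we mean one proportional to $\prod_b\mu_b^{n_b}/n_b!$ on the tables supported in a given set of cells and having given nonnegative totals $t_{i0},t_{0j}$. The first lemma is a standard consequence of the theory of stable polynomials.

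**Lemma 1.** *Under a restricted distribution, each entry is distributed as a sum of independent Bernoulli variables.*

PROOF. A polynomial is stable if it does not vanish when all its variables have positive imaginary part. Differentiation, and substitution of a real number for a variable, preserve stability unless the result is zero (Wagner 2011, Lemma 2.4).

Set $\mu_b=0$ in the excluded cells and consider $\prod_h(\sum_k\mu_{hk}y_k)^{t_{h0}}$. In the factor of row $i$, replace $y_j$ by a new variable $z$. The result is stable. Extract the coefficient of $\prod_{k\ne j}y_k^{t_{0k}}$ and put $y_j=1$. This leaves a positive multiple of $Ez^{n_{ij}}$, whose zeros are therefore real and nonpositive. Factorizing it proves the claim. □

If $X$ is such a sum, with probability function $p$ and variance $\sigma^2$, then
$$Ee^{t(X-EX)}\le e^{t^2\sigma^2}\quad(|t|\le1),\qquad \sum_k|p(k+1)-p(k)|\le 2/\sigma. \tag{2}$$
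The first bound follows from $e^u\le1+u+u^2$ for $|u|\le1$. For the second, $p$ is unimodal, and $\max p\le1/\sigma$ because the characteristic function has modulus at most $\exp(-2\sigma^2\theta^2/\pi^2)$ on $[-\pi,\pi]$.

Under $Q$ the entry $x_a$ has at most $m_a$ Bernoulli terms. Thus $\Sigma_{aa}\le m_a/4$, and the inequalities of Hoeffding and Hölder give
$$Ee^{t'(x-M)}\le\exp\Big(\frac d8\sum_{a\in\mathcal D}m_at_a^2\Big),\qquad t\in\mathbb R^d. \tag{3}$$

The next lemma shows that an entry can have small variance only near a few values, which do not depend on the parameters. Let
$$B=\Big\{\sum_{i\in I}t_{i0}-\sum_{j\in J}t_{0j}\Big\}, \tag{4}$$
where $I$ and $J$ range over all sets of rows and of columns. Then $0\in B$ and $|B|\le2^{R+C}$. Write $\delta(k)$ for the distance from $k$ to $B$.

**Lemma 2.** *There is a positive integer $c_0$ such that $\delta(En_a)\le c_0(1+\operatorname{var}n_a)$ for every restricted distribution and every cell $a$.*

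PROOF. View cells as edges joining rows to columns. Take a table with $\delta(n_a)=t>0$, where $a=(i,j)$. Keep the edges $b\ne a$ with $n_b\ge t/(RC)$, and let $I,J$ be the rows and columns in the component of row $i$. If $j\notin J$, the corresponding element of $B$ differs from $n_a$ by a signed sum of fewer than $RC$ entries, each below $t/(RC)$. This contradicts $\delta(n_a)=t$. Since also $n_a\ge t$, the cell $a$ lies on a cycle with all entries at least $t/(RC)$. Hence every table satisfies
$$\delta(n_a)\le RC\sum_Z\min_{b\in Z}n_b, \tag{5}$$
where $Z$ ranges over the cycles of allowed cells through $a$.

Fix $Z$ and condition on the entries outside it. Then $X=n_a$ determines the table. Let $p$ and $\sigma^2$ be its conditional probability function and variance, and let $g(k)$ be the smallest entry on $Z$ when $X=k$. The function $g$ is 1-Lipschitz, and for $g(k)\ge1$
$$\frac{p(k+1)p(k-1)}{p(k)^2}=\prod_{b\in Z}\frac{n_b}{n_b+1}\ge e^{-|Z|/g(k)}.$$

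Let $k_0$ be a mode and suppose $g_0=g(k_0)\ge1$. For integers $0\le h\le\sqrt{g_0/|Z|}$ we have $g(k_0+h)\ge g_0/2$, because $|Z|\ge4$. Summing second differences of $\log p$, starting from $p(k_0)\ge p(k_0-1)$, gives
$$p(k_0+h)\ge p(k_0)e^{-|Z|h(h+1)/g_0}\ge e^{-2}p(k_0).$$
So $p(k_0)\lesssim g_0^{-1/2}$. Chebyshev's inequality gives $p(k_0)\ge 3/(16\sigma+4)$. Therefore $g_0\lesssim1+\sigma^2$, which is also true if $g_0=0$.

Moreover $p(k_0)(k_0-EX)^2\le\sigma^2$, so that $Eg(X)\le g_0+E|X-k_0|\lesssim1+\sigma^2$. Averaging over the conditioning and using (5), we obtain $E\delta(n_a)\lesssim1+\operatorname{var}n_a$. The result follows because $\delta$ is 1-Lipschitz. □

### 1.2 Skeletons

#### 1.2.1 Definition and construction

**Definition 1.** A *skeleton* is a nonzero function $w:\mathcal N\to[0,\infty)$. Its *size* is the number of tables with $w(x)>0$.

Let $F^w$ be the sum in (1) with each term multiplied by $w(x)$, so that $F^w/F=Ew$. Define $Q^w,E^w,M^w,\Sigma^w$ from $F^w$ as before, and put $s_a=(1+\Sigma_{aa})^{1/2}$. For $0<\epsilon\le1/2$ we consider three requirements, on the likelihood, the score and the information:
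$$|F^w/F-1|\le\epsilon, \tag{L}$$
$$|M_a^w-M_a|\le\epsilon s_a, \tag{S}$$
$$|\Sigma^w_{ab}-\Sigma_{ab}|\le\epsilon s_as_b. \tag{I}$$
Each must hold for **all** $\lambda\in\mathbb R^d$ and all free cells. Throughout, $\xi=\log(1/\epsilon)$.

Our construction is a trapezoidal rule whose step grows with the distance from $B$. The high accuracy of that rule for smooth summands is classical (Trefethen and Weideman 2014). The point here is to change the step without losing accuracy.

Fix an integer $q\ge2$ and put $c_1=130c_0$. For $r\ge1$ let $D_r=c_1q4^r$, and let $Y_r$ be a sum of $q$ independent variables, each uniform on the integers of $[-c_14^r,c_14^r]$. For integer $k$ define
$$\psi_0(k)=1,\qquad\psi_r(k)=\Pr\{\delta(k+Y_r)>2D_r\}.$$
For $r\geq1$, the function $\psi_r$ is 0 where $\delta\le D_r$ and 1 where $\delta>3D_r$. Hence $\psi_r\ge\psi_{r+1}$. Let $v_r(k)=2^r$ if $2^r$ divides $k$, and $v_r(k)=0$ otherwise. Set
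$$u=\sum_{r\ge0}(\psi_r-\psi_{r+1})v_r=1+\sum_{r\ge1}\psi_r\,(v_r-v_{r-1}). \tag{6}$$
The first expression shows that $u\ge0$.

**Algorithm 1** *Construction of a skeleton.* Put $q=\lceil\log_2(10d/\epsilon)\rceil$ and visit the free cells in lexicographic order. In cell $a$:

1. Subtract the entries already assigned from the margins.
2. From these residual totals form $B$, $\delta$ and $u$ by (4) and (6). Call the last two $\delta_a$ and $u_a$.
3. Branch on the integers $x_a\ge0$ which do not exceed the residual totals of their row and column and have $u_a(x_a)>0$.

Keep each resulting $x$ that belongs to $\mathcal N$, with weight $w(x)=\prod_au_a(x_a)$.

#### 1.2.2 Accuracy

**Lemma 3.**

(i) *If $u(k)>0$, then $k$ is divisible by a power of two not smaller than $\sqrt{\delta(k)/(12c_1q)}$.*

(ii) *For $t\ge1$, the number of $k$ with $u(k)>0$ and $\delta(k)\le t$ is $\lesssim\sqrt{t\min(t,q)}$.*

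(iii) *Under every restricted distribution with the totals that define $B$, each entry $X$ satisfies $|Eu(X)-1|\le5\cdot2^{-q}$.*

PROOF. (i) For some $r$, $2^r$ divides $k$ and $\psi_{r+1}(k)<1$. The latter gives $\delta(k)\le12c_1q4^r$.

(ii) The integers with $\delta\le\min(t,12c_1q)$ number $\lesssim\min(t,q)$. By (i), those with $u>0$ and $12c_1q4^{r-1}<\delta\le12c_1q4^r$ are multiples of $2^r$, so they number $\lesssim q2^r$. Sum over the $r\ge1$ with $12c_1q4^{r-1}<t$.

(iii) Let $p$ and $\sigma^2$ be the probability function and variance of $X$. By (6), $Eu(X)-1=\sum_{r\ge1}T_r$, where
$$T_r=h\sum_{k\in h\mathbb Z}(-1)^{k/h}f(k),\qquad h=2^{r-1},\quad f=\psi_rp.$$

Suppose first that $\sigma^2<64q4^r$. Lemma 2 gives $\delta(EX)\le65c_0q4^r=D_r/2$. So, by (2),
$$|T_r|\le h\Pr\{|X-EX|>D_r/2\}\le2^re^{\sigma^2-D_r/2}\le2^re^{-q4^r}.$$
These terms add up to at most $2^{-q}$.

Suppose now that $\sigma^2\ge64q4^r$. Write $\Delta_hf(k)=f(k+h)-f(k)$ and $\Delta=\Delta_1$. We use three facts:

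- replacing $f$ by $\Delta_hf$ multiplies $T_r$ by $-2$;
- $\Delta_h$ is a sum of $h$ translates of $\Delta$;
- every summable $g$ satisfies $h\sum_{k\in h\mathbb Z}|g(k)|\le\|g\|_1+h\|\Delta g\|_1$.

With $g=\Delta_h^{q-1}f$ they give
$$|T_r|\le2^{1-q}\big(h^{q-1}\|\Delta^{q-1}f\|_1+h^q\|\Delta^qf\|_1\big).$$

The Bernoulli terms of $X$ can be divided into $q$ groups, each of variance at least $\sigma^2/(4q)$. Applying one difference to each of $i\le q$ groups, (2) gives $\|\Delta^ip\|_1\le(4\sqrt q/\sigma)^i$. In the same way, the $q$ uniform terms of $Y_r$ give $\|\Delta^i\psi_r\|_\infty\le4^{-ri}$. By Leibniz's rule,
$$h^j\|\Delta^jf\|_1\le\beta_r^{\,j}\quad(j\le q),\qquad\beta_r=2^{-r-1}+2^{r+1}\sqrt q/\sigma.$$
Over the present range of $r$ we have $\sum\beta_r\le1$. These terms therefore add up to at most $4\cdot2^{-q}$. □

**Lemma 4.** *There is $c_2\ge1$ such that* (L) *implies* (S) *and* (I) *with $c_2\sqrt\epsilon$ in place of $\epsilon$.*

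PROOF. Fix $\lambda$ and free cells $a,b$, possibly equal. Let
$$Y=\tfrac12\big[(x_a-M_a)/s_a\pm(x_b-M_b)/s_b\big],\qquad g(t)=E^we^{tY}-Ee^{tY}.$$
By (2) and convexity, $Ee^{tY}\le e$ for $|t|\le1$. The ratio $E^we^{tY}/Ee^{tY}$ is a quotient of two values of $F^w/F$, so it is within $4\epsilon$ of 1. Thus $g=O(\epsilon)$ on $[-1,1]$, and its first four derivatives are $O(1)$ on $[-1/2,1/2]$.

Central differences with step $\epsilon^{1/4}/2$ show that $g'(0)=E^wY$ and $g''(0)=E^wY^2-EY^2$ are $O(\sqrt\epsilon)$. Taking $a=b$ gives (S). Subtracting the variances for the two signs gives (I). □

### 1.3 Main results

The lower bound needs a large region of $\mathcal N$ where $Q$ is comparable with a normal distribution. Write $\|v\|^2=\sum_{a\in\mathcal D}v_a^2/m_a$ and $\alpha=1/(2R^2C^2)$. Products over $a$ run over $\mathcal D$.

**Lemma 5.** *There is a table $x^0$ such that the box $\mathcal B=\{x\in\mathbb Z^d:|x_a-x_a^0|\le\alpha m_a\text{ for all }a\}$ is contained in $\mathcal N$. For each $y\in\mathcal B$ there is $\lambda$ such that*
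$$Q(x)\gtrsim e^{-c\|x-y\|^2}\prod_am_a^{-1/2}\quad(x\in\mathcal B),\qquad Ee^{t'(x-y)}\le\exp\Big(c+c\sum_am_at_a^2\Big)\quad(t\in\mathbb R^d). \tag{7}$$

PROOF. For each cell $b$, the north-west corner rule started in $b$ gives a table with $n_b=m_b$. The average of these $RC$ tables has entries at least $m_b/(RC)$. Transportation polytopes with integer margins and integer bounds on the cells have integer vertices. So there is $x^0\in\mathcal N$ differing from this average by at most 1 in every cell.

Changing the free entry $a=(i,j)$ affects the cells $(i,j),(i,1),(1,j),(1,1)$, all of which have $m_b\ge m_a$. A cell $b$ which is not constant on $\mathcal B$ therefore has $\alpha m_b\ge1$, and on $\mathcal B$ it satisfies
$$n_b\ge m_b/(RC)-1-d\alpha m_b\ge m_b/(2RC).$$
Hence $\mathcal B\subset\mathcal N$.

Let $y_b$ denote the entries of the full table $y$, and take $\mu_b=y_b+1/2$. Then
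$$Q(x)/Q(y)=\prod_b\mu_b^{\,n_b-y_b}\,y_b!/n_b!.$$
Each factor is at most 1, so $y$ is a mode. (This holds for any $y\in\mathcal N$.) By $\log(1+z)\le z$, a factor with $n_b\ne y_b$ is at least $\exp\{-(n_b-y_b)^2/(2\min(n_b,y_b))\}$. Since $(n_b-y_b)^2/m_b\le d\|x-y\|^2$, we get $Q(x)\ge Q(y)e^{-c\|x-y\|^2}$ on $\mathcal B$.

Now $E\|x-M\|^2\le d/4$, so some set of $\lesssim\prod_a\sqrt{m_a}$ tables has probability at least $3/4$. Thus $Q(y)\gtrsim\prod_am_a^{-1/2}$, which proves the first bound.

That bound shows that the tables of $\mathcal B$ with $\|x-y\|^2\le d$ have total probability $\gtrsim1$. Chebyshev's inequality then gives $\|M-y\|\lesssim1$, and the second bound follows from (3). □

We can now state the main result of this section. Its lower bound is a local and approximate form of a classical argument for cubature formulas, in which one integrates the square of a polynomial vanishing at the nodes (Stroud 1971). Ma et al. (2024) use a related argument on the rank of moment matrices.

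**Theorem 1.** *For any positive margins and any $0<\epsilon\le1/2$, let*
$$H=\prod_{a\in\mathcal D}\sqrt{m_a\min(m_a,\xi)}.$$

(i) *There is a skeleton of size $\lesssim H$ which satisfies* (L), (S) *and* (I).

(ii) *Every skeleton which satisfies either* (L) *or* (S) *has size $\gtrsim H$.*

(iii) *$|\mathcal N|\asymp\prod_am_a$. Thus, for fixed $\epsilon$, the smallest size has the order of $|\mathcal N|^{1/2}$, uniformly in the margins.*

PROOF. Part (iii) follows from $|\mathcal B|\le|\mathcal N|\le\prod_a(m_a+1)$.

(i) Consider Algorithm 1. Given the entries preceding $a$, the rest of the table has a restricted distribution. By Lemma 3(iii), the conditional mean of $u_a(x_a)$ is within $\epsilon/(2d)$ of 1. Taking conditional expectations from the last cell to the first gives (L).

Since $\delta_a(x_a)\le x_a\le m_a$ and $q\asymp\xi$, Lemma 3(ii) bounds the size by a constant times $H$. By Lemma 4, running the algorithm with $(\epsilon/c_2)^2$ in place of $\epsilon$ secures (S) and (I) as well. This changes $\xi$ by a bounded factor.

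(ii) Either hypothesis implies, for all $\lambda$ and $t$,
$$\big|\log E^we^{t'x}-\log Ee^{t'x}\big|\le4\epsilon\Big(1+\sum_a|t_a|\sqrt{m_a}\Big). \tag{8}$$
Under (L) this is immediate. Under (S), integrate $M^w-M$ from $\lambda$ to $\lambda+t$ and use $s_a\le2\sqrt{m_a}$.

For an integer $k\ge1$, to be chosen later, put
$$\bar m_a=\lfloor\alpha m_a\rfloor+1,\quad k_a=\min(k,\bar m_a),\quad g_a=\big\lfloor\sqrt{\bar m_a/k_a}\big\rfloor,\quad h_a=k_ag_a.$$
Then $h_a\le\bar m_a$, $h_a^2\lesssim km_a$ and $g_a\gtrsim\sqrt{m_a/k}$. Take an integer vector $y$ with $x_a^0-\alpha m_a\le y_a\le x_a^0$, and take $\lambda$ from Lemma 5. The set $W$ of integer vectors with $0\le x_a-y_a<h_a$ lies in $\mathcal B$.

Let $P$ be a real polynomial in the variables $z_a=\exp\{(x_a-y_a)/h_a\}$, of degree less than $k_a$ in $z_a$, whose coefficients have absolute sum 1. For $\kappa>0$ let
$$U=\{x:|x_a-y_a|\le\kappa\sqrt{km_a}\text{ for all }a\}.$$
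We claim that there is $c_3\ge1$, independent of $\kappa$, $k$, $y$ and $P$, such that
$$E^wP^4\le e^{c_3k},\quad|E^wP^2-EP^2|\le\epsilon e^{c_3k},\quad Q^w(U^c)\le e^{(c_3-\kappa)k},\quad EP^2\ge e^{-c_3k}. \tag{9}$$

Both $P^2$ and $P^4$ are combinations of functions $e^{t'(x-y)}$ with $|t_a|\le4/g_a\lesssim\sqrt{k/m_a}$, and the coefficients have absolute sum at most 1. The first two bounds follow from (7), (8) and the inequality $e^{\epsilon z}-1\le\epsilon e^z$ for $z\ge0$. The third follows from (7), (8) and Markov's inequality, with $t_a=\pm\sqrt{k/m_a}$ in one coordinate at a time.

For the fourth, divide $W$ into $\prod_ag_a$ grids, each a product of progressions with $k_a$ terms and step $g_a$. On a grid, $z_a$ takes $k_a$ values in $[1,3]$, of which the $i$th and the $j$th differ by at least $|i-j|/k_a$. The absolute coefficients of all the Lagrange polynomials for these nodes add up to at most
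$$\sum_{j=0}^{k_a-1}\frac{(4k_a)^{k_a-1}}{j!\,(k_a-1-j)!}\le(8e)^{k_a}.$$
By interpolation in each variable, every grid contains a point where $|P|\ge(8e)^{-dk}$. As $\|x-y\|^2\lesssim k$ on $W$, the first bound of (7) completes the proof of (9).

Choose $\kappa=6c_3$ and $k=\max(1,\lfloor\xi/(3c_3)\rfloor)$, so that $k\asymp\xi$. We show that $U$ contains at least $\prod_ak_a$ tables of the skeleton. For $k=1$ this follows from $Q^w(U^c)<1$. For $k>1$ we have $\epsilon\le e^{-3c_3k}$. If there were fewer tables, we could choose $P$ vanishing at all of them. Then (9) and the Cauchy–Schwarz inequality would give
$$e^{-c_3k}\le EP^2\le\epsilon e^{c_3k}+\big(E^wP^4\;Q^w(U^c)\big)^{1/2}\le2e^{-2c_3k},$$
which is false.

Finally, let each $y_a$ run through a progression of step $\lfloor2\kappa\sqrt{km_a}\rfloor+1$ among its $\bar m_a$ possible values. This gives $\gtrsim\prod_a\max(1,\sqrt{m_a/k})$ disjoint sets $U$. The size is therefore
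$$\gtrsim\prod_a\min(k,m_a)\max\big(1,\sqrt{m_a/k}\big)\asymp H.\qquad\square$$

### 1.4 Final comments

A skeleton satisfying (L) contains all the extreme tables of Forcina (2025). Indeed, they are vertices of the convex hull of $\mathcal N$, so $Q$ can be made to concentrate on any one of them. Their number is at most $R!\,C!$, and by Theorem 1 they cannot suffice when $\mathcal N$ is large.

The proof of (ii) does not use the fact that the stored tables have integer entries. Allowing arbitrary points of $\mathbb R^d$ as exponents, with positive coefficients, would not reduce the order of the size.

If (L) holds in each of $s$ local units, the error in the joint log-likelihood is at most $2s\epsilon$ everywhere. A maximizer of the approximation then has exact log-likelihood within $4s\epsilon$ of the supremum. For a given overall tolerance, the storage per unit grows only as a power of $\log s$.

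## 2 The smallest skeleton in large samples

### 2.1 Introduction

Let $n\to\infty$, with $n_{i0}/n$ and $n_{0j}/n$ tending to positive limits, and let $K_n(\epsilon)$ be the smallest size of a skeleton satisfying (L). By Theorem 1 it has the order of $(n\xi)^{d/2}$. The leading constant will be a product of two factors.

The first factor depends on the margins. Let $\Omega\subset\mathbb R^d$ be the interior of the limiting Fréchet class, that is, the set of free entries $z$ of positive probability tables $(p_b)$ with the limiting margins. Extend $v\in\mathbb R^d$ to a table $(v_b)$ with zero margins, and define
$$v'G(z)v=\sum_bv_b^2/p_b,\qquad J=\int_\Omega\sqrt{\det G(z)}\,dz.$$
Thus $G$ is the Fisher information and $J$ is the Jeffreys volume of the class. This volume is finite. By the Cauchy–Binet formula, $\sqrt{\det G}$ is bounded by a linear combination of products $\prod p_b^{-1/2}$, each over $d$ cells whose entries are affine coordinates on $\Omega$.

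### 2.2 Quadratures and sphere packings

The second factor depends only on $d$. Write $\hat f(\omega)=\int f(z)e^{-2\pi i\omega'z}dz$. A *test function* is a Schwartz function whose Fourier transform has compact support in the open unit ball.

**Definition 2.** A *quadrature* is a positive measure $\nu$ on $\mathbb R^d$, with bounded mass on unit cubes, such that $\int f\,d\nu=\int f\,dz$ for every test function $f$. Let $A(t)$ be the smallest number of support points that a quadrature can have in $(0,t)^d$, and put
$$\theta_d=\sup_{t>0}A(t)/t^d.$$

Translates of quadratures are quadratures. Hence $A(t')\ge\lfloor t'/t\rfloor^dA(t)$, and $\theta_d=\lim_{t\to\infty}A(t)/t^d$.

There is a test function $f_0\ge0$ which exceeds 1 on the unit cube: take a multiple of $|g|^2$, with $\hat g$ a narrow bump at the origin. Its translates show that the bound on the mass of unit cubes is common to all quadratures.

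The next lemma adapts two known ideas. The upper bound is the link between sampling lattices and packings (Petersen and Middleton 1962). The lower bound is the Euclidean form of the linear programming bound for designs (Delsarte et al. 1977; see Salmon 2026, Proposition 2.5, for positive weights on the sphere). It uses the auxiliary functions of Cohn and Elkies (2003).

**Lemma 6.** *Let $\Gamma$ be a lattice whose nonzero vectors have length at least 1. Let $g$ be a real radial Schwartz function with $g(0)>0$, $\hat g\ge0$, and $g(\omega)\le0$ for $|\omega|\ge1$. Then*
$$\hat g(0)/g(0)\le\theta_d\le\det\Gamma.$$
*Moreover $0<\theta_d<\infty$, and $\theta_1=1$, $\theta_8=2^{-4}$, $\theta_{24}=2^{-24}$.*

PROOF. By Poisson summation, masses $1/\det\Gamma$ on the dual lattice form a quadrature. The dual lattice has $\det\Gamma$ points per unit volume, which gives the upper bound.

For $0<r<1$ let $f(z)=r^d\hat g(rz)\ge0$, so that $\hat f(\omega)=g(\omega/r)$. Take a smooth radial function $0\le\zeta\le1$, equal to 1 for $|\omega|\le r$ and compactly supported in the open unit ball. Define the test function $f_1$ by $\hat f_1=\zeta\hat f$. Since $\hat f_1\ge\hat f$, the function $f_1-f$ is positive definite.

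Let $\nu$ attain $A(t)$, and let $\nu_t$ be its restriction to $(0,t)^d$, with total mass $V_t$. Integrating the identity $\nu*f_0=\int f_0$ over the cube gives $V_t=t^d+o(t^d)$. By the Cauchy–Schwarz inequality on the diagonal terms,
$$\frac{f(0)V_t^2}{A(t)}\le\iint f(z-z')\,d\nu_t\,d\nu_t\le\iint f_1(z-z')\,d\nu_t\,d\nu_t=g(0)V_t+o(t^d).$$
The last step uses $\nu*f_1=g(0)$. The boundary errors are $o(t^d)$ by rapid decay and the common bound on unit cubes. Letting $t\to\infty$ and then $r\to1$ proves the lower bound.

Taking for $g$ the convolution squares of smooth approximations to the indicator of the ball of radius $1/2$ shows that $\theta_d$ is at least the volume of that ball. Together with $\Gamma=\mathbb Z^d$, this gives $0<\theta_d\le1$ and $\theta_1=1$.

Viazovska (2017) for $d=8$, and Cohn et al. (2017) for $d=24$, constructed radial Schwartz functions with $g(0)=\hat g(0)=1$, $\hat g\ge0$, and $g\le0$ outside the ball of radius $\sqrt2$ and 2 respectively. These radii are the minimal lengths in the $E_8$ and Leech lattices, which have determinant 1. After rescaling, the two bounds coincide. □

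### 2.3 The leading constant

Let $\varphi_S$ be the centred normal density with covariance matrix $S$. The next two lemmas are proved in Appendix A.

**Lemma 7.**

(i) *As $\sigma\to\infty$, $\sup|\nu*\varphi_S-1|\le\exp\{-(2\pi^2-o(1))\sigma^2\}$, uniformly over quadratures $\nu$ and matrices $S$ with eigenvalues in $[\sigma^2,4\sigma^2]$.*

(ii) *Fix $t>0$. For all large $\sigma$, every positive measure with $\sup|\nu*\varphi_{\sigma^2I}-1|\le e^{-2\pi^2\sigma^2}$ has at least $A(t)$ support points in $(0,t)^d$.*

**Lemma 8.** *Let $\lambda$ depend on $n$ in such a way that $Q$ has a mode $y_n$ with $y_n/n\to z\in\Omega$. Then, uniformly in $v\in\mathbb Z^d$,*
$$n^{d/2}Q(y_n+v)=\varphi_{G(z)^{-1}}(v/\sqrt n)+o(1)\,e^{-|v|^2/(8n)}.$$

**Theorem 2.** *For all $R,C\ge2$ and all positive limiting margins,*
$$\lim_{\epsilon\to0}\,\liminf_{n\to\infty}\frac{K_n(\epsilon)}{\{n\xi/(2\pi^2)\}^{d/2}}=\lim_{\epsilon\to0}\,\limsup_{n\to\infty}\frac{K_n(\epsilon)}{\{n\xi/(2\pi^2)\}^{d/2}}=\theta_dJ.$$

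PROOF. Put $\rho=\sqrt{\xi/(2\pi^2)}$, so that $\epsilon=e^{-2\pi^2\rho^2}$.

*Lower bound.* Fix $t$, and take $\epsilon$ so small that Lemma 7(ii) applies with $\sigma=\rho$. Let $w_n$ be skeletons of smallest size satisfying (L). For $z\in\Omega$, let $\nu_n$ put mass $n^{-d/2}w_n(x)$ at each point $(x-nz)/\sqrt n$.

Given $v\in\mathbb R^d$, choose $\lambda$ so that $y_n=\lfloor nz+\sqrt n\,v\rfloor$ is a mode, as in the proof of Lemma 5. Lemma 8 and $Ew_n\le3/2$ show that the $\nu_n$ are bounded on compact sets. Let $\nu$ be any vague limit point. By (L) and (3),
$$E\big[w_n\,e^{\pm(x_a-M_a)/\sqrt n}\big]\le\tfrac32e^{d/8},$$
and $M-y_n=o(\sqrt n)$ by Lemma 8. Hence the tables with $|x-y_n|/\sqrt n$ large make a uniformly small contribution to $Ew_n$. Passing to the limit in (L) gives
$$|\nu*\varphi_{G(z)^{-1}}(v)-1|\le\epsilon\qquad\text{for every }v.$$

Apply Lemma 7(ii) to the image of $\nu$ under the map $\rho G(z)^{1/2}$, multiplied by the determinant of that map. It shows that $\nu$ has at least $A(t)$ support points in the open set
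$$U_z=\rho^{-1}G(z)^{-1/2}(0,t)^d.$$
So the number $N_n(z)$ of tables of the skeleton in $nz+\sqrt n\,U_z$ satisfies $\liminf_nN_n(z)\ge A(t)$.

Integrate $N_n(z)/\operatorname{vol}U_z$ over a compact set $\Omega'\subset\Omega$. Since $G$ is uniformly continuous near $\Omega'$, each table contributes at most $(1+o(1))n^{-d/2}$, uniformly. Fatou's lemma gives
$$\liminf_n\,n^{-d/2}K_n(\epsilon)\ge\rho^d\,\frac{A(t)}{t^d}\int_{\Omega'}\sqrt{\det G}.$$
As $\Omega'$ and $t$ are arbitrary, the lower bound follows.

*Upper bound: construction.* Fix $0<\eta<1$ and put $\sigma=(1+\eta)\rho$. Take $\epsilon$ so small that the bound in Lemma 7(i) is at most $\epsilon/2$. For $z_0\in\Omega$ let $T=(1+\eta)\sigma G(z_0)^{1/2}$. For $z$ close to $z_0$,
$$\sigma^2I\le TG(z)^{-1}T\le4\sigma^2I,\qquad\det T\le(1+\eta)^{2d+1}\rho^d\sqrt{\det G(z)}. \tag{10}$$

Let $\tau>0$. Vitali's covering theorem gives finitely many disjoint closed parallelepipeds $U_1,U_2,\dots\subset\Omega$, covering all of $\Omega$ except volume $\tau$, with the following property. Each $U_j$ has a matrix $T_j$ for which (10) holds on $U_j$ and $T_jU_j$ is a cube with sides parallel to the axes.

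Choose continuous functions $0\le\chi_j\le1$, compactly supported in the interior of $U_j$, and put $\chi_0=1-\sum_{j\ge1}\chi_j$. We may arrange that the compact set $U_0=\bar\Omega\cap\operatorname{supp}\chi_0$ has volume at most $2\tau$.

For each $j\geq1$ and each $n$, take a quadrature $\nu$ with at most $\theta_dn^{d/2}\det T_j\operatorname{vol}U_j$ support points in the interior of the cube $\sqrt n\,T_jU_j$. Set
$$\nu_j(\cdot)=\nu(T_j\,\cdot)/\det T_j,\qquad w_j(x)=n^{d/2}\nu_j\big((x+[0,1)^d)/\sqrt n\big).$$
By (10) and Lemma 7(i), $|\nu_j*\varphi_{G(z)^{-1}}-1|\le\epsilon/2$ for $z\in U_j$. Let $w_0$ be given by Algorithm 1 with accuracy $\epsilon/2$, and define
$$w(x)=\sum_{j\ge0}\chi_j(x/n)\,w_j(x).$$

*Accuracy.* Take any sequence of parameters $\lambda$, with modes $y_n$, and pass to a subsequence on which $y_n/n\to z\in\bar\Omega$. By (3), fixed deviations of $x/n$ from $M/n$ have exponentially small probability. Since $Q(y_n)\ge1/|\mathcal N|$, it follows that $M/n\to z$.

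All the weights are $O(n^{d/2})$; for $w_0$ this is because $u\le1+\sqrt\delta$. So the tables with $x/n$ outside any fixed neighbourhood of $z$ contribute $o(1)$ to $Ew$. A term with $j\ge1$ and $z\notin U_j$ is therefore negligible. If $j\ge1$ and $z\in U_j$, Lemma 8 and the common bound on unit cubes give
$$Ew_j=\nu_j*\varphi_{G(z)^{-1}}(y_n/\sqrt n)+o(1).$$
Also $|Ew_0-1|\le\epsilon/2$. The $\chi_j$ are continuous and add up to 1, so $|Ew-1|\le\epsilon/2+o(1)$. As the sequence of parameters was arbitrary, (L) holds for all large $n$.

*Size.* By (10), for large $n$ the terms with $j\ge1$ use at most $(1+\eta)^{2d+1}\theta_dJ\rho^dn^{d/2}$ tables.

For the term $j=0$, fix $\beta>0$. By Lemma 3(ii), the tables of $w_0$ with $\delta_a(x_a)\le\beta n$ for some $a$ number $O(\sqrt\beta\,n^{d/2})$. By Lemma 3(i), all the others lie in $h\mathbb Z^d$, where $h$ is the least power of two not smaller than $\sqrt{\beta n/(12c_1q)}$. If also $\chi_0(x/n)>0$, then $x/n$ is within $o(1)$ of $U_0$. For large $n$ there are $O(\tau\beta^{-d/2}n^{d/2})$ such points.

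The implied constants depend only on $R$, $C$ and $\epsilon$. Letting $\tau\to0$ and then $\beta\to0$ gives
$$\limsup_n\,n^{-d/2}K_n(\epsilon)\le(1+\eta)^{2d+1}\theta_dJ\rho^d.$$
Since $\eta$ is arbitrary, the proof is complete. □

**Example 1.** For a $2\times2$ table with uniform margins, $G(z)=1/\{z(1/2-z)\}$ on $(0,1/2)$, so that $J=\pi$. This case and those of dimensions 8 and 24 are collected in Table 1. In each of them the quadratures in the proof may be taken on the lattice shown. An asymptotically optimal skeleton is then obtained by rounding local linear images of that lattice to integer tables, apart from a negligible fraction supplied by Algorithm 1.

**Table 1** Leading term of $K_n(\epsilon)$, in the sense of Theorem 2.

| Shape of the table | $d$ | Lattice | Leading term |
|---|---|---|---|
| $2\times2$, uniform margins | 1 | $\mathbb Z$ | $\sqrt{n\xi/2}$ |
| $3\times5$, $2\times9$ | 8 | $E_8$ | $J\{n\xi/(4\pi^2)\}^4$ |
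| $5\times7$, $4\times9$, $3\times13$, $2\times25$ | 24 | Leech | $J\{n\xi/(8\pi^2)\}^{12}$ |

## 3 Discussion

Subsets of the kind envisaged by Forcina (2025) exist for all margins, and they can be generated without listing $\mathcal N$. They halve the exponent of $n$: for $3\times3$ tables, storage falls from order $n^4$ to order $n^2\log^2(1/\epsilon)$. By Theorem 1(ii), no choice of tables and positive weights improves on this order, even if only the score is required.

The lower bound concerns weighted subsets, not every method of evaluation. Lin et al. (2022) compute the same probability exactly by a discrete Fourier transform on an array of $(n+1)^{C-1}$ points. At fixed accuracy and with proportional margins, the best skeleton has smaller order than that array when $R=2$, the same order when $R=3$, and larger order when $R\ge4$. For large tables, methods that avoid summing over tables are therefore the more promising route.

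Three limitations should be noted. The constants in Algorithm 1 were chosen to keep the proofs short, and we do not claim that they give savings at the size of a real polling station. In Theorem 2 the sample size tends to infinity before the error tends to zero. Finally, that theorem holds in every dimension, but we have evaluated $\theta_d$ only for $d=1,8,24$; otherwise Lemma 6 gives bounds.

## Appendix A: the normal approximation

### Proof of Lemma 7

We use the elementary fact that $(1+|z|)^{d+1}|f(z)|$ is at most a constant times the sum of the $L^1$ norms of the derivatives of $\hat f$ of order up to $d+1$.

(i) Fix $0<r<1$ and take $\zeta$ as in the proof of Lemma 6. Write $\varphi_S=f_1+f_2$ with $\hat f_1=\zeta\hat\varphi_S$. Then $\nu*f_1=1$. Since $\hat f_2=(1-\zeta)e^{-2\pi^2\omega'S\omega}$ vanishes for $|\omega|\le r$, for large $\sigma$
$$|f_2(z)|\le\sigma^{O(1)}e^{-2\pi^2r^2\sigma^2}(1+|z|)^{-d-1}.$$
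Integrate translates of this bound against $\nu$, using the common bound on unit cubes. The claim follows because $r$ is arbitrary.

(ii) Otherwise there are counterexamples $\nu_\sigma$ along a sequence $\sigma\to\infty$. Let $f$ be a test function with $\hat f$ supported in $|\omega|\le r<1$. Then $f=\varphi_{\sigma^2I}*g$, where $\hat g=\hat f\,e^{2\pi^2\sigma^2|\omega|^2}$. We have $\int g=\int f$ and $\|g\|_1\le\sigma^{O(1)}e^{2\pi^2r^2\sigma^2}$. By Fubini's theorem,
$$\sup\Big|\nu_\sigma*f-\int f\Big|\le e^{-2\pi^2\sigma^2}\|g\|_1\to0.$$

Taking $f=f_0$ shows that the $\nu_\sigma$ have uniformly bounded mass on unit cubes. A subsequence therefore converges vaguely, and by the last display its limit is a quadrature. The number of support points in an open set is lower semicontinuous under vague convergence. So the limit has fewer than $A(t)$ support points in $(0,t)^d$, a contradiction. □

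### Proof of Lemma 8

Extend $\Phi(x)=\lambda'x-\sum_b\log\Gamma(n_b+1)$ to nonnegative real tables with the given margins, $\Gamma$ being here the gamma function. The second derivative of $\log\Gamma(t+1)$ lies between $1/(t+1)$ and $1/t$. So the Hessian of $\Phi$ is at most $-I/(n+1)$ everywhere. Within any fixed multiple of $\sqrt n$ from $y_n$, it equals $-(G(z)+o(1))/n$.

For large $n$ the $2d$ lattice neighbours of $y_n$ belong to $\mathcal N$. Since $y_n$ is a mode, $\nabla\Phi(y_n)=O(1/n)$. Taylor's formula now gives $Q(y_n+v)/Q(y_n)=O(e^{-|v|^2/(4n)})$ for all $v$, and
$$Q(y_n+v)/Q(y_n)=\exp\{-v'G(z)v/(2n)+o(1)\}$$
uniformly for bounded $|v|/\sqrt n$. Summing over $v$ shows that $n^{d/2}Q(y_n)\to\varphi_{G(z)^{-1}}(0)$. The two estimates, together with $G(z)\ge I$, give the stated error term. □
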